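# The Backbone of Random Job Shop Scheduling Instances at Finite Ratios of Jobs to Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the backbone of a random instance of the job shop scheduling problem (JSP) when the number of jobs $N$ and the number of machines $M$ grow together. Streeter and Smith (2006) proved that the backbone contains almost all disjunctive edges when $N$ is fixed and $M\to\infty$, and almost none when $M$ is fixed and $N\to\infty$.

For i.i.d. durations bounded above and away from zero, we determine the size of the backbone of near-optimal schedules at every ratio $N/M$, in terms of the optimal makespan $\ell_{\min}$. Let $\mu$ be the mean duration, let $n=\max(N,M)$, and let $\rho\ge 1+C/\log n$ for a suitable constant $C$. With high probability, the schedules within a factor $\rho$ of optimal agree on a fraction $(2-\rho\ell_{\min}/(\mu M))_+^2+o(1)$ of the edges, and on no edge at all once $N\ge 2M$.

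For exactly optimal schedules, with no lower bound on durations, we show that the backbone fraction tends to 1 whenever $N/M\to0$. It stays positive below an explicit ratio, which exceeds 1.2 for durations uniform on $\{1,\dots,100\}$. Finally, for durations bounded away from zero, we show that the optimal makespan ceases to equal the length of the longest job at $N=\Theta(\sqrt{M\log M})$.

## 1. Introduction

### 1.1 Motivations

The backbone of a JSP instance consists of the ordering decisions on which all optimal schedules agree. The $\rho$-backbone is the analogous set for schedules within a factor $\rho$ of optimal. Streeter and Smith (2006) computed both on small random instances and found that they shrink quickly as $N/M$ increases. They explained this with two theorems: the backbone fraction tends to 1 for fixed $N$ as $M\to\infty$, and to 0 for fixed $M$ as $N\to\infty$.

Because each theorem fixes one parameter, neither applies when $N=\sqrt M$, or at the constant ratios used in experiments and benchmarks. This leaves three questions. Is $N/M\to0$ by itself enough for a nearly complete backbone? Do large square instances have a backbone of linear size? What is the shape of the curve of backbone size against $\rho$, and does it drop to zero at a finite ratio?

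### 1.2 Contributions

Durations are drawn from a fixed distribution $G$ on a bounded interval of positive numbers, with mean $\mu$ and variance $\sigma^2>0$. We call $G$ *bounded below* if its support is bounded away from zero, as it is for integer durations. Let $\beta_\rho$ be the fraction of disjunctive edges in the $\rho$-backbone. All the following statements hold with high probability.

Our main result concerns near-optimal schedules, for $G$ bounded below.

- For all $N\ge2$ and $M$, and all $\rho\ge1+C/\log n$ with $n=\max(N,M)$,
$$\beta_\rho=\Big(2-\frac{\rho\,\ell_{\min}}{\mu M}\Big)_+^2+O\Big(\frac1{\log n}\Big).$$
These backbones are empty when $N\ge2M$ (Theorem 1). For $\rho=1+C/\log n$, the fraction $\beta_\rho$ tends to 1 if and only if $N/M\to0$ (Corollary 1).

For exactly optimal schedules we prove the following.

- For every $G$, $\beta_1\to1$ whenever $N/M\to0$. Moreover, $\beta_1$ is bounded away from zero at every constant ratio below $\alpha_0=4\mu^2/(3\mu^2+\sigma^2)$ (Theorem 4). For durations uniform on $\{1,\dots,100\}$ we have $\alpha_0=101/84$, so square instances are included.
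- For $G$ bounded below, a simple rule achieves the length of the longest job when $N\le c\sqrt{M\log M}$, and no schedule does when $N\ge C\sqrt{M\log M}$ (Theorem 5).
- For $G$ bounded below, $N\to\infty$ and $N=o(\sqrt{M\log M})$, we have $1-\beta_1\sim(2\sigma/\mu)\sqrt{2\log N/M}$ (Theorem 6).

The results on optimal schedules use new bounds on the optimal makespan (Theorems 2 and 3).

## 2. Related Work

Three lines of research bear on our results.

### 2.1 Backbone Size

Slaney and Walsh (2001) studied backbones of optimization problems, including a version for approximate solutions. Watson et al. (2001) measured the backbones of small random job shops, and Shylo and Shams (2018) related backbone size to the behavior of tabu search.

The closest work is that of Streeter and Smith (2006). We use their model and their definition of the $\rho$-backbone. We also use the long path with which they show that an edge is forced. Our main new observation is a converse: up to a lower-order term, that path is the only obstacle to reversing an edge. We know of no published theorem on this backbone in which $N$ and $M$ both grow.

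### 2.2 Bounds on the Optimal Makespan

Fluid relaxations give schedules whose makespan is asymptotic to the maximum machine workload when the shop is fixed and the number of jobs grows (Bertsimas & Gamarnik, 1999; Bertsimas & Sethuraman, 2002; Nazarathy & Weiss, 2010). Their error terms are too large when $N$ is comparable to $M$. For unit durations, Leighton, Maggs, and Rao (1994) come within a constant factor of the trivial lower bound. We need to know when $\ell_{\min}<2\mu M$, so the value of the constant matters.

### 2.3 Queueing Networks

Whitt (1984) approximated a closed queueing network by an open one with the same mean population. The related Poisson hypothesis says that the queues of a large, randomly routed network behave like independent queues with Poisson input (Rybko & Shlosman, 2005). These ideas suggest the constant in Theorem 2. Our proof needs no limit theorem for closed networks, because we build the schedule directly on independent queues.

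## 3. The Job Shop Scheduling Problem

We write $x_+=\max(x,0)$. Logarithms are natural unless a base is shown.

### 3.1 Problem Definition

**Definition (random JSP instance).** A random $N$ by $M$ instance $I$ has $N\ge2$ jobs $J^1,\dots,J^N$. Job $J^k$ is a sequence of operations $J^k_1,\dots,J^k_M$. Its *route* $(m(J^k_1),\dots,m(J^k_M))$ is a uniformly random permutation of the $M$ machines. Each operation $o$ has a duration $\tau(o)$ drawn from a distribution $G$ on $(0,K]$ with mean $\mu$ and variance $\sigma^2>0$. All these choices are independent.

When $G$ is bounded below, we rescale time so that durations lie in $[1,K]$. The *length* $\tau(J)$ of a job is the sum of its durations. The *head* $h(o)$ of an operation is the total duration of the earlier operations in its job.

**Definition (schedule).** A schedule gives each operation a start time $S(o)\ge0$. Operations are not preempted, those of a job run one after another in order, and those on one machine do not overlap. The makespan $\ell(S)$ is the last completion time, and $\ell_{\min}$ is its minimum over all schedules. We put
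$$\chi=\frac{\ell_{\min}}{\mu M}.$$

### 3.2 Disjunctive Graphs and Backbones

A *disjunctive edge* is a pair of operations on the same machine. A schedule orients it as an *arc* from the earlier operation to the later one.

Given an order on each machine, join every operation to its immediate successors in its job and on its machine. If this graph is acyclic, starting every operation as early as possible gives a schedule. Its makespan is the largest total duration of a path in the graph. Restricting attention to such schedules does not affect the next definition.

**Definition ($\rho$-backbone).** For $\rho\ge1$, the $\rho$-backbone is the set of disjunctive edges that have the same orientation in every schedule of makespan at most $\rho\ell_{\min}$. Its size divided by $M\binom N2$ is $\beta_\rho$.

Let $\ell_{\min}(a)$ be the least makespan of a schedule containing the arc $a$. An edge lies in the $\rho$-backbone exactly when one of its two orientations has $\ell_{\min}(a)>\rho\ell_{\min}$.

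**Definition (path bound).** For an arc $a=(J'_j,J_i)$, let
$$\lambda(a)=\sum_{p\le j}\tau(J'_p)+\sum_{p\ge i}\tau(J_p).$$

In a schedule containing $a$ these operations run in sequence, so $\ell_{\min}(a)\ge\lambda(a)$.

### 3.3 Probabilistic Tools

Unless stated otherwise, $M\to\infty$, $N$ may depend on $M$, and constants may depend on $G$. An event holds *with high probability* (whp) if its probability tends to 1. It holds *with overwhelming probability* (wop) if it fails with probability $O(M^{-p})$ for every $p$. Our wop bounds are uniform, so we may intersect polynomially many such events.

Besides the inequalities of Hoeffding and Azuma, we use three standard facts.

**Lemma 1.**

(a) *If $Y_1,\dots,Y_q\in[0,B]$ are adapted to a filtration $(\mathcal F_i)$, then*
$$\mathbb P\Big[\sum_i Y_i>2\sum_i\mathbb E[Y_i\mid\mathcal F_{i-1}]+Bx\Big]\le e^{-x}.$$

(b) *If $X$ is the sum of a fixed-size sample drawn without replacement from numbers in $[0,B]$, then $\mathbb P[X>2\mathbb EX+Bx]\le e^{-x}$.*

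(c) *Suppose a function $X$ of two independent uniform permutations of $M$ elements changes by at most $B$ under a transposition in either one. Then $\mathbb P[|X-\mathbb EX|>x]\le2\exp(-x^2/(4MB^2))$.*

*Proof.* Since $e^y\le1+2y$ on $[0,1]$, the exponentials of the partial sums of $(Y_i-2\mathbb E[Y_i\mid\mathcal F_{i-1}])/B$ form a supermartingale. This gives (a). The same exponential moment bound gives (b), by comparison with sampling with replacement (Hoeffding, 1963, Theorem 4). Part (c) is Azuma's inequality applied to the $2M$ entries, exposed one at a time (Maurey, 1979). ∎

Throughout, let
$$A=2K\sqrt{M\log M},\qquad\eta=\sqrt{\frac{\log M}M},\qquad\psi(x)=\min\{1,(1-x)_+^2\}.$$
The function $\psi$ is 2-Lipschitz on $\mathbb R$.

**Lemma 2.** *If $N\le M^2$, then whp both of the following hold.*

(a) *For every job and every $i$, the total duration of its first $i$ operations is within $A$ of $\mu i$.*

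(b) *Uniformly in $x\in\mathbb R$, the fraction of edges $\{J_i,J'_j\}$ with $|i-j|\ge xM$ is $\psi(x)+O(\eta)$.*

*Proof.* By Hoeffding's inequality, each of the at most $M^3$ conditions in (a) fails with probability at most $2M^{-8}$.

For (b), fix two jobs and an integer $1\le d\le M$. The number of their edges with $|i-j|\ge d$ has mean $(M-d)(M-d+1)/M$, and a transposition changes it by at most 2. By Lemma 1(c), it deviates from its mean by more than $12\sqrt{M\log M}$ with probability at most $2M^{-9}$. There are at most $M^5$ choices of the jobs and $d$. ∎

## 4. Backbone Size as a Function of Makespan

In this section we express $\beta_\rho$ in terms of the single quantity $\rho\chi$.

### 4.1 Forced Edges

The lower bound comes from the path bound alone.

**Lemma 3.** *For every $G$, if $N\le M^2$ then whp $\beta_\rho\ge(2-\rho\chi)_+^2-O(\eta)$ for all $\rho\ge1$.*

*Proof.* By Lemma 2(a), every arc $a=(J'_j,J_i)$ satisfies
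$$|\lambda(a)-\mu(M+1+j-i)|\le3A.\tag{4.1}$$
An edge with $|i-j|\ge(\rho\chi-1)M+3A/\mu$ therefore has an orientation with $\lambda(a)>\rho\ell_{\min}$, and so lies in the $\rho$-backbone. Lemma 2(b) gives $\beta_\rho\ge\psi(\rho\chi-1)-O(\eta)$. Lemma 2(a) also gives $\chi\ge1-O(\eta)$, whence
$$\psi(\rho\chi-1)=(2-\rho\chi)_+^2+O(\eta).\tag{4.2}$$
∎

### 4.2 The Cost of Reversing an Edge

To impose an arc, we remove its two jobs, schedule the other jobs optimally, and reinsert the two jobs at times of our choosing. Each inserted operation causes a delay, and there are $2M$ of them.

Two delays add up only if the first has spread to the machine on which the second occurs. A delay reaches at most $2^{L+1}$ machines in time $L$, and the inserted operations land on random machines. Delays therefore accumulate only about once every $\log M$ time units. The argument needs no information about the structure of the optimal schedule.

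**Lemma 4.** *Let $G$ be bounded below and $N\le M^2$. There is a constant $C_1$ such that wop every arc $a$ satisfies*
$$\max\{\ell_{\min},\lambda(a)\}\le\ell_{\min}(a)\le\max\{\ell_{\min},\lambda(a)\}+\frac{C_1M}{\log M}.$$

*Proof.* Only the upper bound needs proof. Fix distinct jobs $J,J'$ and an integer $0\le r\le KM+1$. Call the operations of $J$ and $J'$ *new* and all others *old*. Condition on all durations and on the old routes, and fix an optimal schedule $S^-$ of the old jobs. The two new routes remain independent and uniform. Define nominal times
$$t(o)=\begin{cases}S^-(o)&o\text{ old},\\ h(o)&o\in J',\\ r+h(o)&o\in J.\end{cases}$$
These times do not depend on the new routes.

Order each machine by nominal time, breaking ties by a fixed order on all operations. Let $\Gamma$ be the resulting graph of immediate successors. It is acyclic, because nominal times increase strictly along jobs. Let $S$ be its earliest-start schedule.

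Call a machine arc of $\Gamma$ *special* if at least one of its ends is new. A special arc $(o,o')$ has $t(o')\ge t(o)$, and every other arc has $t(o')\ge t(o)+\tau(o)$. Hence a path with $s$ special arcs has total duration at most
$$\max_o\,(t(o)+\tau(o))+Ks\le\max\{\ell_{\min},\,r+\tau(J)\}+Ks.\tag{4.3}$$
We show that wop every path has $s=O(M/\log M)$.

Let $L=\lfloor\frac12\log_2M\rfloor$. For a machine $m$ and a time $t$, consider the paths in the graph of $S^-$ that begin on $m$ and whose operations all start in $[t,t+L]$. Let $R(m,t)$ consist of $m$ and the machines on which these paths end. Each such path extends backwards along $m$ to the first operation on $m$ that starts at or after $t$. Every vertex has at most two successors, and every arc advances the start time by at least 1. Thus
$$|R(m,t)|\le2^{L+1}\le2\sqrt M.$$

Call a new operation $o$ *bad* if some other new operation $o'$ satisfies
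$$0\le t(o')-t(o)\le L\quad\text{and}\quad m(o')\in R(m(o),t(o)).$$
For each $o$, at most $2(L+1)$ operations $o'$ meet the first condition. Given $m(o)$, each meets the second with probability at most $2\sqrt M/(M-1)$. The number $X$ of bad operations therefore has mean $O(\sqrt M\log M)$. A transposition in a new route changes the machines of two operations, and hence changes $X$ by at most $4(L+1)$. By Lemma 1(c), $X\le M^{3/4}$ wop.

Now cut any path of $\Gamma$ at its new operations. The initial and final pieces contain at most two special arcs in total. Any other piece runs from a new operation $o$ to the next new operation $o'$ on the path. Either it is a single job arc, which is not special, or it begins and ends with a machine arc and has only old interior vertices. In the latter case call it an *excursion*. An excursion has at most two special arcs.

If an excursion has $t(o')-t(o)\le L$, then $m(o')\in R(m(o),t(o))$, so $o$ is bad. There are at most $X$ such excursions. Nominal times never decrease along the path, and those of new operations lie in $[0,2KM+1]$. So there are at most $(2KM+1)/L$ other excursions. This proves $s=O(M/\log M)$.

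By a union bound, the conclusion holds wop for all triples $(J,J',r)$ at once. Given $a=(J'_j,J_i)$, take
$$r=\big\lceil\big(h(J'_j)+\tau(J'_j)-h(J_i)\big)_+\big\rceil.$$
Then $t(J'_j)<t(J_i)$, so $S$ contains $a$. Also $r+\tau(J)\le\max\{\tau(J),\lambda(a)\}+1$. The lemma follows from (4.3). ∎

### 4.3 The Backbone Curve

**Theorem 1.** *Let $G$ be bounded below and let $n=\max(N,M)$. There is a constant $C$ such that whp (as $n\to\infty$) the following hold for all $\rho\ge1+C/\log n$.*

(a) $\big|\beta_\rho-(2-\rho\chi)_+^2\big|\le C/\log n$.

(b) *If $N\ge2M$, the $\rho$-backbone is empty.*

*Proof.* Suppose first that $N\le M^2$, so that $\log n\le2\log M$. Since $\ell_{\min}\ge M$, a large enough $C$ ensures
$$(\rho-1)\ell_{\min}\ge C_1M/\log M+4A.\tag{4.4}$$
By Lemma 4, an edge is then outside the $\rho$-backbone if both of its orientations have $\lambda(a)\le\rho\ell_{\min}-C_1M/\log M$. By (4.1), every edge of the $\rho$-backbone must have
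$$|i-j|\ge(\rho\chi-1)M-O(M/\log M).$$
Lemma 2(b) and (4.2) give the upper bound in (a), and Lemma 3 gives the lower bound.

If $N\ge2M$, the average machine workload is at least $N(\mu M-A)/M\ge2\mu M-2A$. Every arc therefore has $\lambda(a)\le2\mu M+2A\le\ell_{\min}+4A$. Lemma 4 and (4.4) give (b).

Now suppose $N>M^2$. Any arc $(J'_j,J_i)$ can be imposed by running $J$ after all other jobs, which adds at most $KM$ to the makespan. Since $\ell_{\min}\ge N$, this is at most $K\ell_{\min}/\sqrt N$, so the $\rho$-backbone is empty for large $n$. Also $\chi\ge\sqrt N/\mu\ge2$, so (a) holds. ∎

The limiting curves thus form a single family of parabolas. The ratio $N/M$ and the distribution $G$ enter only through $\chi$.

## 5. Optimal Makespan as a Function of $N/M$

To apply §4 we need bounds on $\chi$.

### 5.1 An Upper Bound at Every Constant Ratio

**Definition ($\kappa(\alpha)$).** Let $b=(\mu^2+\sigma^2)/(2\mu^2)$. For $\alpha>0$, let $\kappa(\alpha)$ be the larger root of $(\kappa-1)(\kappa-\alpha)=b\alpha$, that is,
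$$\kappa(\alpha)=\tfrac12\Big(1+\alpha+\sqrt{(1-\alpha)^2+4b\alpha}\Big).$$

We have $\kappa(\alpha)>\max(1,\alpha)$, and $\kappa(\alpha)\to1$ as $\alpha\to0$. Also, $\kappa(\alpha)<2$ exactly when $\alpha<2/(1+b)=\alpha_0$.

The idea of the next proof is to run an independent queue at each machine and let jobs ride on its customers. We choose the arrival rate so that about $N$ customers are present at all times. A job that finishes one ride then finds another almost at once.

**Theorem 2.** *For every $G$ and all fixed $\alpha,\epsilon>0$, if $N\le\alpha M$ then wop $\chi\le\kappa(\alpha)+\epsilon$.*

*Proof.* Adding jobs cannot decrease $\ell_{\min}$, so assume $N=\lceil\alpha M\rceil$. Write $\kappa=\kappa(\alpha)$, $L=\lfloor M^{1/4}\rfloor$ and $H=M^{1/3}$.

A *block* is the instance formed by the operations in $L$ given consecutive positions of every job. In a block, each job independently visits a uniformly random sequence of $L$ distinct machines. We show that for fixed $\delta>0$, wop a block has makespan at most $(\kappa\mu+3\delta)L$. The theorem follows by running $\lceil M/L\rceil$ blocks one after another, the last possibly truncated. The union bound over blocks needs no independence.

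*The queues.* Put an independent, stationary, first-come-first-served queue at each machine. Each has service distribution $G$ and Poisson arrivals of rate $\nu=\alpha/(\kappa\mu)$. Its utilization is $\nu\mu=\alpha/\kappa<1$. Let $V_m$ be the unfinished work at machine $m$, and let $Q$ be the total number of customers present.

We use three classical facts about such a queue (Asmussen, 2003). First, by the Pollaczek–Khinchine formula,
$$w:=\mathbb EV_m=\frac{\nu(\mu^2+\sigma^2)}{2(1-\nu\mu)}=\frac{\mu b\alpha}{\kappa-\alpha}=\mu(\kappa-1).$$
Second, by Little's law, the mean number of customers at one machine is $\nu(w+\mu)=\alpha$. Third, both the work and the number of customers have exponential tails, since service times are bounded.

Call the state *typical* if
$$\sum_mV_m\le wM+M^{2/3},\qquad|Q-N|\le M^{2/3},\qquad\max_mV_m\le\log^2M.$$
By independence and Bernstein's inequality, the state at a fixed time is typical wop. Because arrivals are Poisson, the expected number of arrivals in $[0,H]$ that find an atypical state is $\nu MH$ times the probability of such a state. So wop the state is typical at time 0 and just before every arrival in $[0,H]$. Also, wop there are at most $2\nu MH$ arrivals in $[0,H]$, and at least $\delta\nu M/3$ in each subinterval of length $\delta$.

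*The schedule.* At time 0 all $N$ jobs wait in a first-in-first-out *pool*. When a customer arrives at a machine $m$ and the pool is nonempty, the first job in the pool *boards* that customer. There is one exception: if the job has boarded fewer than $L$ customers and has already visited $m$, it *refuses* the customer and stays in place. A job returns to the end of the pool when its customer departs. Boarding has no effect on the queues.

The machines and service times of successive arrivals are i.i.d. Hence, at each of a job's first $L$ boardings, the machine is conditionally uniform among those it has not visited, and the service time is a fresh sample from $G$. The first $L$ customers of all the jobs therefore have exactly the joint distribution of a block. Their service intervals form a schedule for that block.

*Time spent in the pool.* Each arrival is refused with conditional probability at most $L/M$. By Lemma 1(a), wop the number $R$ of refusals in $[0,H]$ is $O(LH)$, so $R\le M^{2/3}$.

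Consider an arrival at a time $t\in(\log^2M,H]$. All customers present at time 0 have left by then. If no earlier arrival found the pool empty, all but at most $R$ of the current customers carry jobs. The pool then holds at most $N-Q(t-)+R$ jobs.

Otherwise let $t'$ be the time of the last arrival that found the pool empty. During $[t',t)$, each departure added at most one job to the pool, and all but at most $R+1$ arrivals removed one. The pool then holds at most $Q(t'-)-Q(t-)+R+1$ jobs.

In both cases the pool holds at most $4M^{2/3}$ jobs. Every arrival that is not refused advances the pool by one place. So a job that is in the pool at a time in $[\log^2M,H-\delta]$ boards within time $\delta$.

*Time spent at machines.* Fix a job. For $i\le L$, let $Y_i$ be the waiting time plus service time of its $i$th customer if that customer found a typical state, and 0 otherwise. Then $0\le Y_i\le\log^2M+K$. Given the past, the mean of $Y_i$ is at most
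$$\mu+\frac{wM+M^{2/3}}{M-L}=\kappa\mu+o(1).$$
By Azuma's inequality, wop $\sum_{i\le L}Y_i\le(\kappa\mu+\delta)L$ for every job.

On all these events, induction on $i\le L$ shows that each job finishes its $i$th operation by time
$$\log^2M+i\delta+\sum_{p\le i}Y_p\le(\kappa\mu+3\delta)L<H-\delta.$$
This is the required bound for a block. ∎

### 5.2 The Cost of Contention When $N\le M$

The next theorem gives the order of $\ell_{\min}-\mu M$ for all $N$ between $C\sqrt{M\log M}$ and $M$.

**Theorem 3.** *Let $G$ be bounded below and $N\le M$. There are constants $c,C>0$ such that whp:*

(a) $\ell_{\min}\le\mu M+C(N+\sqrt{M\log M})$;

(b) *if $N\ge C\sqrt{M\log M}$, then $\ell_{\min}>\mu M+cN$.*

*Proof.* See Appendix A. ∎

The idea behind (b) is that a schedule with few delays can be described by few bits, one for each conflict it resolves. Each bit string acts as an online rule, and an online rule is very unlikely to meet so few conflicts.

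**Corollary 1.** *Let $G$ be bounded below, let $n\to\infty$, and let $\rho=1+C/\log n$ with $C$ as in Theorem 1. Then $\beta_\rho\to1$ in probability if and only if $N/M\to0$. Moreover, whp $\beta_\rho$ is bounded away from zero if $N\le\alpha M$ for a fixed $\alpha<\alpha_0$, and equals zero if $N\ge2M$.*

*Proof.* If $N/M\to0$, then $\chi\to1$ by Lemma 2(a) and Theorem 2, so $\beta_\rho\to1$ by Theorem 1(a). If $\delta M\le N\le2M$ for a fixed $\delta>0$, apply Theorem 3(b) to $\min(N,M)$ of the jobs. It gives $\chi\ge1+\Omega(1)$, so $\beta_\rho$ is bounded away from 1. If $N\ge2M$, then $\beta_\rho=0$ by Theorem 1(b). Passing to subsequences proves the equivalence. The claim for $\alpha<\alpha_0$ follows from Lemma 3 and Theorem 2, because $\kappa(\alpha)<2$. ∎

## 6. The Backbone of Optimal Schedules

We now turn to $\rho=1$.

### 6.1 Low and Moderate Ratios

**Theorem 4.** *The following hold whp.*

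(a) *For every $G$ and fixed $\alpha>0$, if $N\le\alpha M$ then $\beta_1\ge(2-\kappa(\alpha))_+^2-o(1)$.*

(b) *For every $G$, if $N/M\to0$ then $\beta_1=1-o(1)$.*

(c) *If $G$ is bounded below and $N\le M$, then $\beta_1\ge1-O\big(N/M+\sqrt{\log M/M}\big)$.*

*Proof.* Part (a) follows from Lemma 3 and Theorem 2. Part (b) follows from (a) by letting $\alpha\to0$. Part (c) follows from Lemma 3 and Theorem 3(a). ∎

Part (b) extends Theorem 1 of Streeter and Smith (2006) from fixed $N$ to all $N=o(M)$. For square instances, (a) gives $\beta_1\ge(1-\sqrt b)_+^2-o(1)$, which is positive whenever $\sigma<\mu$. For durations uniform on $\{1,\dots,100\}$ we have $b=67/101$, so whp at least 3.4% of the edges lie in the backbone.

### 6.2 Instances with Few Jobs

For fixed $N$, Streeter and Smith (2006, Corollary 1) showed that $\ell_{\min}$ equals the length of the longest job whp. We determine how far this extends, using a variant of their rule $\pi_0$.

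Number the jobs in order of nonincreasing length, breaking ties by their original indices. Let $s_k=\tau(J^1)-\tau(J^k)$ be the *slack* of job $k$, and let $\bar s$ be the average slack.

**Definition (longest-job-first rule).** Given release times $r_1,\dots,r_N$ (zero unless specified), schedule the jobs one at a time in the order $J^1,\dots,J^N$. An operation is *ready* when its predecessor completes, or at time $r_k$ if it is first in job $k$. Start it at the earliest time, no earlier than it is ready, at which its machine is free for its whole duration. It may fill a gap between operations already scheduled.

The following two lemmas compare the delay of each job with its slack. They are proved in Appendix A.

**Lemma 5.** *Let $G$ be bounded below and $N\le\sqrt{M\log M}$. Fix any durations in $[1,K]$ and any release times in $[0,KM]$. Then wop over the routes, for every $k$, the rule makes job $k$ wait for a total time of at most $D_k=C_2(k+M^{1/5})$ after its release. The constant $C_2$ depends only on $K$.*

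**Lemma 6.** *If $N\le\sqrt{M\log M}$, then whp:*

(a) $s_2\ge M^{0.41}$;

(b) $s_k\ge\frac\sigma4\sqrt{M\log M}$ *for all $k>M^{0.4}$;*

(c) *if $N\to\infty$, then $\bar s=(1+o(1))\,\sigma\sqrt{2M\log N}$.*

**Theorem 5.** *Let $G$ be bounded below. There are constants $c,C>0$ such that whp:*

(a) *if $N\le c\sqrt{M\log M}$, the longest-job-first rule is optimal and $\ell_{\min}=\max_J\tau(J)$;*

(b) *if $N\ge C\sqrt{M\log M}$, then $\ell_{\min}>\max_J\tau(J)$.*

*Proof.* For small $c$, Lemma 6(a,b) gives $D_k\le s_k$ for all $k\ge2$. Job 1 never waits. By Lemma 5, all jobs finish by time $\tau(J^1)$, which proves (a).

For (b), suppose $N\le M^2$. Theorem 3(b), applied to $\min(N,M)$ of the jobs chosen in advance, gives $\ell_{\min}>\mu M+A$ if $C$ is large. By Lemma 2(a), no job is this long. If $N>M^2$, then $\ell_{\min}\ge N>KM$. ∎

Below this threshold we can count the edges outside the backbone.

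**Theorem 6.** *Let $G$ be bounded below and $N\le c\sqrt{M\log M}$, with $c$ as in Theorem 5. Then whp*
$$1-\beta_1=\frac{2\bar s}{\mu M}+O\Big(\frac{N+M^{0.4}}M\Big).$$
*In particular, if $N\to\infty$ and $N=o(\sqrt{M\log M})$, then whp*
$$1-\beta_1=(1+o(1))\,\frac{2\sigma}\mu\sqrt{\frac{2\log N}M}.$$

*Proof.* Whp $\ell_{\min}=\tau(J^1)$, $D_k\le s_k$ for all $k\ge2$, and Lemma 5 holds for every integer release vector with at most one nonzero entry.

Consider an edge $\{o,o'\}$ with $o\in J^k$ and $o'\in J^l$, and let $x=h(o')-h(o)$. If the edge is outside the backbone, both of its path bounds are at most $\tau(J^1)$. This gives $-s_l\le x\le s_k$.

Conversely, let $D'=2D_N+K+1$ and suppose $x\le s_k-D'$. Run the rule with job $k$ released at time $r=\lceil(x+K+D_N)_+\rceil$. Either $r=0$ or $r\le s_k-D_N$, so all jobs still finish by time $\tau(J^1)$. Operation $o'$ ends by time $h(o')+D_N+K\le h(o)+r$, so it precedes $o$. By symmetry, the edge is outside the backbone whenever $-s_l+D'\le x\le s_k-D'$.

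It remains to count the edges between $J^k$ and $J^l$ with $x$ in an interval $W$ that depends only on the durations. By Lemma 2(a), we may assume $W\subseteq[-M^{0.6},M^{0.6}]$.

By Hoeffding's inequality, wop any $q$ consecutive operations of a job have total duration within $K\sqrt q\log M$ of $\mu q$. Hence, for all but $O(M^{0.6})$ positions $i$ near the ends of $J^k$, there are $|W|/\mu+O(M^{1/3})$ positions $j$ with $h(J^l_j)-h(J^k_i)\in W$. Each exceptional $i$ has $O(M^{0.6})$ such positions. The total number of such pairs $(i,j)$ is thus $M(|W|/\mu+O(M^{1/3}))$.

Condition on the durations. Each pair is an edge with probability $1/M$, and two distinct pairs are both edges with probability at most $1/(M(M-1))$. The number of edges therefore has mean $|W|/\mu+O(M^{1/3})$ and variance $O(M^{0.6})$. Its expected distance from $|W|/\mu$ is $O(M^{1/3})$. By Markov's inequality, whp this distance, averaged over all pairs of jobs, is at most $M^{0.4}$.

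Both intervals found above have length $s_k+s_l+O(D')$, and the average of $s_k+s_l$ over pairs is $2\bar s$. This proves the first formula. The second follows from Lemma 6(c), since $N+M^{0.4}=o(\sqrt{M\log N})$ in the stated range. ∎

### 6.3 Instances with Many Jobs

For completeness, we record a short extension of the argument in Lemma 2 of Streeter and Smith (2006). It strengthens their Theorem 2.

**Proposition 1.** *For every $G$ there is a constant $C$ such that, if $N\ge CM^2\log N$, the backbone is empty whp (as $N\to\infty$).*

*Proof.* Remove two jobs $J,J'$, and index the other $N'=N-2$ jobs in their original order. On each machine, sort the operations by position and then by job index, and run them with no idle time.

The work on machine $m$ that sorts before the pair $(i,k)$ is a sum of $N'$ independent variables in $[0,K]$. Its mean is $\mu((i-1)N'+k-1)/M$. By Hoeffding's inequality, whp all these sums and all machine workloads are within $2K\sqrt{N\log N}$ of their means, for every choice of $J,J'$. If $C$ is large, consecutive operations of a job then start at least $\mu N'/M-4K\sqrt{N\log N}\ge3K$ apart. Also, every machine is busy until after time $8KM$.

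List the operations of $J'$ followed by those of $J$. Insert the $p$th of them on its machine at the first of the original operation boundaries at or after time $4Kp$, and shift later operations accordingly. It runs within $[4Kp,4Kp+3K]$, and every old operation moves later by at most $2K$. The result is therefore a feasible schedule. No machine idles before finishing its work, so the schedule is optimal. It runs all of $J'$ before $J$, and the ordered pair of jobs was arbitrary. ∎

## 7. Limitations and Extensions

Theorem 1 requires durations bounded away from zero and a tolerance $\rho-1\ge C/\log n$. We do not claim that its formula holds at $\rho=1$, where we have only the lower bound. In particular, we have not shown that the backbone of exactly optimal schedules vanishes whenever $N/M\to\infty$. The error term also decays too slowly to give numerical predictions for instances of benchmark size.

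We have not proved that $\chi$ converges at a fixed ratio. Corollary 1 places the disappearance of the near-optimal backbone between the ratios $\alpha_0$ and 2, but does not identify a single critical ratio. By Theorem 1, locating one is a matter of finding where $\ell_{\min}$ reaches twice the mean job length.

## 8. Conclusions

Table 1 summarizes our results. The near-optimal backbone is governed by paths through just two jobs, and it disappears once the optimal makespan is long enough for one job to run entirely after another.

**Table 1.** Attributes that hold whp, for $G$ bounded below and $\rho=1+C/\log n$.

| Range | Optimal makespan | Backbone |
|---|---|---|
| $N\to\infty$, $N=o(\sqrt{M\log M})$ | Longest job | $1-\beta_1\sim\frac{2\sigma}{\mu}\sqrt{2\log N/M}$ |
| $C\sqrt{M\log M}\le N\le M$ | $\mu M+\Theta(N)$ | $1-\beta_1=O(N/M)$ |
| $N\sim\alpha M$, $\alpha<\alpha_0$ | At most $(\kappa(\alpha)+o(1))\mu M$ | $\beta_1\ge\beta_\rho=(2-\chi)^2+o(1)=\Omega(1)$ |
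| $N\ge2M$ | At least $(2-o(1))\mu M$ | $\beta_\rho=0$ |
| $N\ge CM^2\log N$ | Maximum machine workload | $\beta_1=0$ |

## Appendix A: Additional Proofs

### Proof of Theorem 3(a)

If $N>M/(4K)$, the claim follows from Theorem 2 with $\alpha=1$. Assume $N\le M/(4K)$ and condition on durations satisfying Lemma 2(a). Split all jobs after position $\lceil M/2\rceil$, and run the two halves of the instance one after the other. We analyze each half separately, without conditioning on the routes in the other.

Start all jobs at time 0 and let each machine serve first-come-first-served. Reveal the machine of an operation when the operation becomes ready, breaking ties by job index. Any given machine has conditional probability at most $2/M$.

At most $Ny$ operations become ready in an interval $[p,p+y)$ with integer endpoints. By Lemma 1(a), wop the work reaching any one machine in any such interval is at most
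$$K(4Ny/M+\log^2M)\le y+K\log^2M.$$
Only polynomially many intervals matter, since the schedule ends by time $KNM$. Applying this bound from the start of a busy period shows that no machine's backlog ever exceeds $B=2+K\log^2M$.

Each job has at most one operation waiting or in service, so the backlogs sum to at most $NK$. The conditional mean wait of an operation is therefore at most $2NK/M$. Apply Lemma 1(a) to the waits truncated at $B$. It shows that wop every job waits $O(N+\log^4M)$ in total. The length of each half of a job is within $2A$ of its mean, so adding the two makespans proves the claim. ∎

### Proof of Theorem 3(b)

Set
$$\gamma=\frac1{8(2K+3)},\qquad\epsilon=\frac\gamma{32},\qquad c=\frac\epsilon{16},$$
$$L=\lfloor\epsilon N\rfloor,\qquad\Lambda=\frac{N^2L}M,\qquad D=\Big\lfloor\frac{\epsilon\Lambda}2\Big\rfloor.$$
Choose $C\ge2/\epsilon$ large enough that $A\le cN$. For large $M$ we have $L\ge\epsilon N/2$, so $4cN\le L/2$. Condition on durations satisfying Lemma 2(a).

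*Discretization.* Suppose $\ell(S)\le\mu M+cN$. The delay $S(o)-h(o)$ is nondecreasing along each job and lies in $[0,2cN]$. Put
$$g(o)=\lceil2h(o)\rceil+1,\qquad d(o)=\lfloor2(S(o)-h(o))\rfloor.$$
Then $S(o)<(g(o)+d(o))/2<S(o)+1$. Operations on the same machine therefore have different *slots* $g(o)+d(o)$. Note that $g$ increases strictly along each job.

There are at least $M/(2L)$ disjoint blocks of $L$ consecutive positions. The total increase of $d$ along all jobs is at most $4cN^2$. So within some block the total increase is at most $\lfloor8c\Lambda\rfloor=D$.

Fix a block and integer *offsets* $d_1,\dots,d_N\in[0,4cN]$. A *labeling* is an integer function $d$ on the block that is nondecreasing along each job, is at least $d_k$ on job $k$, and gives different slots to operations on the same machine. Its *cost* is the sum over $k$ of its last value on job $k$ minus $d_k$. There are at most $MN^N$ choices of block and offsets. For each choice we bound the probability that a labeling of cost at most $D$ exists.

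*Encoding.* Consider the following process, a unit-time version of the enumeration of Giffler and Thompson (1960). It treats the slots in increasing order. Job $k$ has a current offset, initially $d_k$. Its first unserved operation $o$ requests its machine in the slot equal to $g(o)$ plus that offset. If a machine receives $q\ge1$ requests in a slot, one is served. The other $q-1$ jobs each suffer a *loss* and increase their offsets by one.

If a labeling of cost at most $D$ exists, take a pointwise minimal labeling below it. Consider an operation $o$ and the earliest slot allowed by its predecessor's label, or by $d_k$ if $o$ is first. Every slot from that one up to the slot of $o$ is occupied on $m(o)$, since otherwise $d(o)$ could be lowered. Hence the process reproduces this labeling when the winners are chosen according to it, and the number of losses equals the cost.

A winner among $q$ requests can be specified with $q-1$ bits. The run is therefore determined by one of the $2^D$ strings of length $D$, with zeros read if the string is exhausted.

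*A fixed string.* For now, let all machines in the block be independent and uniform. The true distribution is this one conditioned on no job repeating a machine. That event has probability at least $\exp(-NL^2/M)\ge e^{-\epsilon\Lambda}$.

Fix the string. Reveal the machine of each operation at its first request, taking the first requests of a slot in job order. Call a first request *crowded* if the earlier first requests in its slot name at least $\gamma N$ distinct machines. Call it a *duplicate* if it names a machine already named by one of them. The number of duplicates is at most the number of losses. A crowded request is a duplicate with conditional probability at least $\gamma N/M$.

Suppose there are at most $D\le\epsilon NL/2$ losses. Then at least $N/2$ jobs have at most $L$ losses each. The values of $g$ in the block lie in an interval of length $2KL+4A+1$, and $4A\le L/2$. So the first requests of these jobs, which number at least $NL/2$, fall in a window of at most $(2K+3)L$ slots.

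Each slot has at most $\gamma N+1$ first requests that are neither crowded nor duplicates. The number of uncrowded first requests in the window is thus at most
$$(2K+3)L(\gamma N+1)+D\le NL/4.$$
It follows that there are at least $NL/4$ crowded requests, of which at most $D$ are duplicates. Let $X$ be binomial with parameters $\lceil NL/4\rceil$ and $\gamma N/M$. The probability of this outcome is at most
$$\mathbb P[X\le D]\le2^D\,\mathbb E\,2^{-X}\le2^De^{-\gamma\Lambda/8}=2^De^{-4\epsilon\Lambda}.$$

*The union bound.* Sum over blocks, offsets and strings, and return to the true distribution. The probability that $\ell_{\min}\le\mu M+cN$ is at most
$$MN^Ne^{\epsilon\Lambda}\,4^De^{-4\epsilon\Lambda}\le MN^Ne^{-2\epsilon\Lambda}.$$
Since $2\epsilon\Lambda\ge\epsilon^2N^3/M\ge4N\log M$, this tends to zero. ∎

### Proof of Lemma 5

Let $z=M^{1/10}$, and call $r_k+h(o)$ the *nominal time* of $o\in J^k$. Fix a machine and an interval of length $2M^{0.55}$. Independently for each job, its operation on that machine has nominal time in the interval with probability at most $3M^{-0.45}$. Lemma 1(a) and a union bound show that the following holds wop:

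(∗) No machine has more than $z$ operations with nominal times in one interval of length $M^{0.55}$.

A *cluster* of a partial schedule is a maximal run of operations on one machine in which consecutive operations are separated by gaps shorter than $K$. A cluster of size $q$ spans a time of at most $(2q-1)K$.

Consider the schedule of the first $k-1$ jobs. For an integer $t\ge0$, let $f_t(m)$ be the total size of the clusters on machine $m$ whose spans meet $[t-K,t+2K+1]$. Let $t_i$ be the integer part of the time at which $J^k_i$ becomes ready, and put
$$Y_i=f_{t_i}(m(J^k_i)),\qquad X_k=\sum_iY_i.$$
If $Y_i=0$, the operation starts at once and forms a cluster by itself. An operation that cannot start at once starts no later than the end of a cluster that blocks it. So it waits at most $2KY_i$. It therefore suffices to prove, by induction on $k$, that wop
$$X_k\le56Kk+M^{1/5}.\tag{A.1}$$

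Condition on routes for the first $k-1$ jobs that satisfy (A.1) and (∗). Their operations start within $O(\sqrt{M\log M})$ of their nominal times. By (∗), every cluster has size at most $z$. At most five clusters on a machine meet an interval of length $4K$, so $f_t(m)\le5z$. Also $f_t=0$ for $t>3KM$.

An insertion with $Y_i>0$ raises the number of operations in clusters of size greater than one by at most three. Other insertions leave this number unchanged. Summing over clusters, with $q$ denoting size, we get
$$\sum q^2\le kM+3z\sum_{l<k}X_l\le2kM.$$
Write $F_t=\sum_mf_t(m)$. Then
$$\sum_tF_t\le\sum q\,(2Kq+3K+2)\le14KkM.\tag{A.2}$$

Let $U_i$ be the set of machines of $J^k_i,\dots,J^k_M$. It is a uniformly random set of size $M-i+1$. By Lemma 1(b), wop for all $i$ and $t$,
$$\frac1{|U_i|}\sum_{m\in U_i}f_t(m)\le\frac{2F_t}M+\frac{5z\log^2M}{M-i+1}.$$
For $t=t_i$, the left side is the mean of $Y_i$ given the first $i-1$ machines of job $k$. The $t_i$ are distinct, because durations are at least 1. By (A.2), these conditional means sum to at most $28Kk+O(z\log^3M)$. Lemma 1(a) now gives $X_k\le56Kk+O(z\log^3M)$ wop, which implies (A.1). ∎

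### Proof of Lemma 6

Let $Z_1,\dots,Z_N$ be the values of $(\tau(J)-\mu M)/(\sigma\sqrt M)$ before the jobs are sorted. They are independent copies of one variable $Z$. Let $\Phi$ be the standard normal distribution function. Cramér's moderate deviation theorem for $y\ge0$ and the Berry–Esseen theorem for $y<0$ (Petrov, 1975) give
$$\mathbb P[Z>y]=(1-\Phi(y))\Big(1+O\Big(\frac{\log^3M}{\sqrt M}\Big)\Big)\quad\text{uniformly for }y\le2\log M.\tag{A.3}$$
In particular, whp all $Z_k\le\log M$.

(a) Let $x=M^{-0.09}/\sigma$. The hazard rate of the normal distribution is $O(\log M)$ throughout the range of (A.3). Hence, uniformly for $y\le\log M$,
$$\mathbb P[y\le Z\le y+x]\le\mathbb P[Z>y-x]-\mathbb P[Z>y+x]=o(1)\,\mathbb P[Z>y+x].$$
Let $Z_k^*=\max_{l\ne k}Z_l$. If $s_2<M^{0.41}$, then $Z_k^*\le Z_k\le Z_k^*+x$ for some $k$. Conditioning on $Z_k^*$ bounds the probability of this by
$$o(1)+o(1)\sum_k\mathbb P[Z_k>Z_k^*+x].$$
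The events in the sum are disjoint, so the bound is $o(1)$.

(b) We may assume $N>M^{0.4}$. By (A.3), $\mathbb P[Z>\sqrt{0.7\log M}]=M^{-0.35+o(1)}$, so whp some $Z_k$ exceeds $\sqrt{0.7\log M}$. The expected number that exceed $\sqrt{0.3\log M}$ is at most $M^{0.35+o(1)}$, so whp fewer than $M^{0.4}$ do. The claim follows because $\sqrt{0.7}-\sqrt{0.3}>1/4$.

(c) By (A.3), $\max_kZ_k/\sqrt{2\log N}\to1$ in probability. The average of the $Z_k$ has mean 0 and variance $1/N$. The claim follows because $\bar s$ is $\sigma\sqrt M$ times the difference between the maximum and the average. ∎
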